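# Two-sample testing of smooth Cox processes at the Poisson minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A test on the firing rate misses changes in higher order structure. A test on the full law of a point process must search correlations of every order, and one expects it to pay in power. We show that for smooth Cox processes it pays at most a constant factor. Let the random intensity have an arbitrary distribution over functions of smoothness $s>0$, subject to a moment condition on its norm (Gaussian tails suffice). With order $N$ independent trials per condition, the minimax separation between two such processes in total variation has exact order $N^{-2s/(4s+1)}$, as for Poisson processes. A test without free parameters attains $(\sqrt{\log\log N}/N)^{2s/(4s+1)}$, which is optimal when $s$ is unknown. It controls the type-I error for all finite point processes, does not stratify by spike count, and runs in polynomial time. In contrast, for precisely timed spike trains whose smooth jitter densities vary across trials, every test loses a power of $\log N$.

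## 1 Introduction

Repeated presentations of a stimulus produce different spike trains, and many experiments ask whether their *distribution* changes between two conditions. Comparing rate functions answers only part of this question. Seth et al. [1] therefore proposed parameter free divergences between point processes, obtained by stratifying on the spike count. They noted that a rate statistic is often more powerful and that stratification suffers when the counts are widely spread. They left the analysis of power open. This raises a basic question: *how much power must be given up to test the whole law instead of the rate?*

For Poisson processes the rate determines the law, and the theory is well developed. With $N$ trials and intensities of smoothness $s$, the smallest uniformly detectable difference has order

$$\varepsilon_N=N^{-2s/(4s+1)},$$

and unknown smoothness costs an iterated logarithm [2, 3, 4]. Beyond the Poisson case, strictly positive definite kernels give consistent tests [5, 6]. There are also tests of the Poisson hypothesis against Cox alternatives [7], and minimax results for comparing first order intensities [8]. We know of no published minimax rate for comparing the full laws of Cox processes.

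A *Cox process* is a Poisson process whose intensity is drawn afresh on each trial. It is a standard description of trial-to-trial variability [9], and covers random gains, random latencies, and latent states of any dimension. The unknown is now a probability measure on a function space. Two such processes can agree in their correlations up to any given order and still differ.

In this paper we prove that the minimax separation is nevertheless of order $\varepsilon_N$. We assume only that the intensity has smoothness $s$ and that its norm satisfies the moment bound (1). The constant depends on that bound and can be much larger than in the Poisson case. A parameter free version of the test attains

$$\bar\varepsilon_N=\big(\sqrt{\log\log N}/N\big)^{2s/(4s+1)}$$

for all $s>0$ at once. This cannot be improved uniformly over an interval of $s$, even for Poisson processes.

The difficulty is that a correlation of order $n$ can divide its temporal resolution among $n$ spikes in about $(\log N)^{n-1}$ ways. For a quadratic statistic, each division is as hard to examine as the rate function. We overcome this with a positivity property of Cox processes. Any temporal pattern that takes part in the *difference* of two processes also appears in a correlation function of their *sum*, from which it can be learned. Weighting the difference by that correlation leaves essentially two hard cases: the rate at the finest relevant resolution, and the pair correlation at the square root of that resolution.

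Section 2 describes the processes, section 3 constructs the test, and section 4 establishes its power. Section 5 proves the matching lower bounds and two results on what fails without the Cox structure or without the learned weights. Section 6 discusses computation and related methods.

## 2 Basic point process

Let $\Omega=\bigcup_n\Omega_n$ be the space of finite spike trains on $[0,1]$, where $\Omega_n$ contains the trains with $n$ spikes. We measure separation by $d_1(P,Q)=\int_\Omega \mathrm d|P-Q|$, twice the total variation distance. An unmarked norm is an $L_2$ norm, or the Frobenius norm of a matrix.

For $s>0$ and continuous $f$, define the Hölder–Zygmund norm

$$\|f\|_{(s)}=\sup|f|+\sup_{h>0}h^{-s}\sup\big|\nabla_h^{\lfloor s\rfloor+1}f\big|,\qquad \nabla_hf(t)=f(t+h)-f(t).$$

Fix $R\ge2$ and $0\le\gamma<1$. Let $\mathcal C_s$ be the class of Cox processes whose random intensity $\lambda\geq 0$ satisfies

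$$\mathbb E\|\lambda\|_{(s)}^n\le R^n(n!)^\gamma,\qquad n\ge1. \tag{1}$$

Every distribution on the nonnegative functions in the ball of radius $R$ qualifies. Norms with Gaussian tails qualify with $\gamma=1/2$ and a suitable $R$.

We fix error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. The letters $K$ and $c$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $s,R,\gamma,\alpha,\beta$.

For $\varphi$ on $[0,1]^n$, let $I_n\varphi(\omega)$ be the sum of $\varphi$ over all ordered $n$-tuples of distinct spikes of $\omega$. The *correlation function*, or factorial moment density, $\rho_n$ is defined by $\mathbb E I_n\varphi=\langle\rho_n,\varphi\rangle$. For a Cox process, $\rho_n=\mathbb E\lambda^{\otimes n}$ [10].

Let $H_j$, $j\ge0$, be the span of the Legendre polynomials on $[0,1]$ with degrees $2^j-1,\dots,2^{j+1}-2$. Let $\Pi_j$ be the orthogonal projection onto $H_j$. By Jackson's theorem [11], polynomials of degree at most $k\geq 1$ approximate $f$ uniformly within $Kk^{-s}\|f\|_{(s)}$. Hence

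$$\|\Pi_jf\|\le K2^{-sj}\|f\|_{(s)}. \tag{2}$$

A *block* of order $n$ is a list $\ell=(\ell_1,\dots,\ell_n)$ of nonnegative integers. Put $|\ell|=\sum_i\ell_i$ and $H_\ell=\bigotimes_iH_{\ell_i}$, with projection $\Pi_\ell$. Then $\dim H_\ell=2^{|\ell|}$, and the blocks of order $n$ decompose $L_2([0,1]^n)$ orthogonally.

We say that a process has *$s$-smooth correlations* if, for every $n$ and every block of order $n$,

$$\sup\rho_n\le R^n(n!)^\gamma,\qquad \|\Pi_\ell\rho_n\|\le R^n(n!)^\gamma2^{-s|\ell|}. \tag{3}$$

By (1) and (2), all members of $\mathcal C_s$ satisfy (3) with $KR$ in place of $R$. For two processes we write $\Delta_n=\rho_n^P-\rho_n^Q$.

**Lemma 1** (Correlations control the law and the noise). *If $P$ and $Q$ satisfy (3), then*

$$d_1(P,Q)\le\sum_{n\ge1}\frac{2^n}{n!}\|\Delta_n\|, \tag{4}$$

$$\mathbb E_P(I_n\varphi)^2\le(16R^2)^n(n!)^{1+\gamma}\|\varphi\|^2. \tag{5}$$

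*Proof.* The generating function of the spike count is entire. The Janossy density on $\Omega_k$ is therefore given by the inversion formula [10, section 5.4]

$$j_k(t)=\sum_{r\ge0}\frac{(-1)^r}{r!}\int_{[0,1]^r}\rho_{k+r}(t,u)\,\mathrm du.$$

Insert this in $d_1=\sum_k\|j_k^P-j_k^Q\|_1/k!$ and collect the terms with $k+r=n$ to get (4).

For (5), expand the square according to the spikes shared by the two tuples. There are $\binom nr^2r!$ ways to share $r$ spikes. By Cauchy–Schwarz on $[0,1]^{2n-r}$, each contributes at most $R^{2n}((2n-r)!)^\gamma\|\varphi\|^2$. Finally, $\sum_r\binom nr^2\le4^n$ and

$$r!\,((2n-r)!)^\gamma\le(r!)^{1-\gamma}((2n)!)^\gamma\le4^n(n!)^{1+\gamma}.\qquad\square$$

## 3 A correlation weighted test

We observe independent trials $x_1,\dots,x_{3N}$ from $P$ and $y_1,\dots,y_{3N}$ from $Q$, with $N\ge16$. Divide the pairs $(x_b,y_b)$ into three folds of size $N$.

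For a block $\ell$ of order $n$, define $\xi_\ell(\omega)\in H_\ell$ by $\langle\xi_\ell(\omega),\varphi\rangle=I_n\varphi(\omega)$ for $\varphi\in H_\ell$. Every train with at least $n$ spikes contributes to this feature, so trains with different counts are compared with each other. Put

$$Z_b=\xi_\ell(x_b)-\xi_\ell(y_b).$$

When the mean exists, write $\Delta=\mathbb EZ_b$ and $\delta_\ell=\|\Delta\|$. Under (3), $\Delta=\Pi_\ell\Delta_n$.

For each $A\subset\{1,\dots,n\}$, let $\ell_A$ be the corresponding sublist of $\ell$. Regard elements of $H_\ell$ as matrices, with rows indexed by an orthonormal basis of $H_{\ell_A}$ and columns by one of $H_{\ell_{A^c}}$. The statistic is built in three steps.

1. Let $\hat\Delta$ be the mean of $Z_b$ over the first fold.
2. If $A$ is empty, put $W=\hat\Delta$. Otherwise let $\hat C$ be the mean of $\xi_{(\ell_A,\ell_A)}(x_b)+\xi_{(\ell_A,\ell_A)}(y_b)$ over the second fold. View it as a square matrix on $H_{\ell_A}$, and put $W=\hat C\hat\Delta$.
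3. With sums over the third fold and $0/0=0$, put

$$S_{\ell,A}=\frac{\sum_b\langle Z_b,W\rangle}{\big(\sum_b\langle Z_b,W\rangle^2\big)^{1/2}}.$$

For empty $A$ this is a variant of the cross statistic of [12, 13]. The calibration by symmetry used below is classical [14].

Let $M=\lceil\log_2N\rceil$. The test *uses* the blocks with $n\le M$ and $|\ell|\le4M$. It rejects if $S_{\ell,A}>\sqrt{2z_\ell}$ for some such block and some $A$. The *parameter free test* takes

$$z_\ell=\log(1/\alpha)+n\log(16M+4). \tag{6}$$

**Lemma 2** (Power of one statistic). *Suppose that $\mathbb E\langle Z_b,\varphi\rangle^2\le v\|\varphi\|^2$ on $H_\ell$, and that $a=\mathbb E\langle\Delta,W\rangle\ge0$. If $z\ge1$ and $\Pr(S_{\ell,A}>\sqrt{2z})<1-\beta$, then*

$$a^2\le K\Big(\operatorname{Var}\langle\Delta,W\rangle+\frac{zv}N\,\mathbb E\|W\|^2\Big), \tag{7}$$

*where $K$ depends only on $\beta$. For empty $A$, this implies*

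$$\delta_\ell^2\le K\frac vN\Big(z+\sqrt{z2^{|\ell|}}\Big). \tag{8}$$

*Proof.* Suppose that (7) fails with a large $K$, and put $u=(4Nv/\beta)^{1/2}\|W\|$. By the inequalities of Chebyshev and Markov, each of the following holds with probability at least $1-\beta/4$:

- $\langle\Delta,W\rangle\ge a/2$;
- $\|W\|^2\le4\mathbb E\|W\|^2/\beta$;
- the numerator of $S_{\ell,A}$ is at least $N\langle\Delta,W\rangle-u$;
- its denominator is at most $u$.

For the last two we condition on $W$. On the intersection, $N\langle\Delta,W\rangle/u\ge\beta\sqrt{Kz}/8>1+\sqrt{2z}$. Thus $S_{\ell,A}>\sqrt{2z}$ with probability at least $1-\beta$, a contradiction.

For empty $A$ we have $a=\delta_\ell^2$, $\operatorname{Var}\langle\Delta,W\rangle\le v\delta_\ell^2/N$ and $\mathbb E\|W\|^2\le\delta_\ell^2+v2^{|\ell|}/N$. Solving (7) for $\delta_\ell^2$ gives (8). $\square$

**Theorem 1** (Level and consistency). *If $\sum_\ell2^ne^{-z_\ell}\le\alpha$, summed over the blocks used, the test has level $\alpha$ for every finite point process $P=Q$. This holds for (6). The parameter free test is also consistent against every fixed pair $P\ne Q$ whose spike counts have an exponential moment.*

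*Proof.* Let $P=Q$. Condition on the first two folds and on the unordered pairs $\{x_b,y_b\}$ of the third. The signs of the terms $\langle Z_b,W\rangle$ are then independent and fair. Hoeffding's inequality gives $\Pr(S_{\ell,A}>\sqrt{2z})\le e^{-z}$, and a union bound proves the first claim. At most $(4M+1)^n$ blocks of order $n$ are used, so under (6) they contribute at most $\alpha2^{-n}$ to the sum.

An exponential moment ensures that the factorial moment measures determine the law [10]. Polynomials determine these measures, so $\delta_\ell>0$ for some $\ell$. For this block $v$ is finite and $z_\ell=O(\log\log N)$. Hence (8) fails for large $N$, whatever the value of $\beta$. $\square$

## 4 Power of the test

The next lemma is the only step that needs the Cox structure beyond (3). In this section, $\lesssim$ means inequality up to a factor $K^n(n!)^K$, where $n$ is the order of the block.

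**Lemma 3** (Gain from the learned weight). *Let $P,Q\in\mathcal C_s$. Put $D=2^{|\ell|}$, $D_1=2^{|\ell_A|}$ and $D_2=D/D_1$, and suppose that $1<D_1\le D_2$. If $z\ge1$ and $\Pr(S_{\ell,A}>\sqrt{2z})<1-\beta$, then*

$$\delta_\ell^6\lesssim D^{-4s}\left[\frac zN+\frac{\sqrt{zD}}N\left(D_1^{-1/2}+\frac{D_1^{2s+1/2}}{\sqrt N}\right)\right]. \tag{9}$$

*Proof.* Let $V=\bigotimes_{i\in A}\Pi_{\ell_i}\lambda$ and $U=\bigotimes_{i\notin A}\Pi_{\ell_i}\lambda$. Write $\bar{\mathbb E}=\mathbb E_P+\mathbb E_Q$ for the sum of the expectations over the two intensity distributions. Then

$$\Delta=(\mathbb E_P-\mathbb E_Q)VU^\top,\qquad C:=\mathbb E\hat C=\bar{\mathbb E}\,VV^\top.$$

By (1) and (2), $\operatorname{tr}C=\bar{\mathbb E}\|V\|^2\lesssim D_1^{-2s}$ and $\bar{\mathbb E}\|U\|^2\lesssim D_2^{-2s}$.

We first bound the signal $a=\mathbb E\langle\Delta,W\rangle=\operatorname{tr}(C\Delta\Delta^\top)\ge0$ from below. For any vector $w$, Cauchy–Schwarz gives

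$$\|\Delta^\top w\|^2\le\big(\bar{\mathbb E}\,|\langle w,V\rangle|\,\|U\|\big)^2\le(w^\top Cw)\,\bar{\mathbb E}\|U\|^2.$$

Thus $\Delta\Delta^\top\preceq(\bar{\mathbb E}\|U\|^2)C$. Also $C^2\preceq(\operatorname{tr}C)C$. Taking traces against $\Delta\Delta^\top$ yields

$$\|\Delta\Delta^\top\|^2\lesssim D_2^{-2s}a,\qquad\|C\Delta\|^2\lesssim D_1^{-2s}a. \tag{10}$$

The singular values $\sigma_i$ of $\Delta$ satisfy $\sum\sigma_i\le\bar{\mathbb E}\|V\|\|U\|\lesssim D^{-s}$. By Hölder's inequality and (10),

$$\delta_\ell^6=\Big(\sum\sigma_i^2\Big)^3\le\Big(\sum\sigma_i\Big)^2\sum\sigma_i^4\lesssim D^{-2s}D_2^{-2s}a=D^{-4s}D_1^{2s}a. \tag{11}$$

We next bound the noise. Write $\hat\Delta=\Delta+G$ and $\hat C=C+F$. The errors $G$ and $F$ are independent and centered. By (5), applied at orders $n$ and $2|A|$, each has variance $\lesssim1/N$ in every unit direction. Summing over entries, for a fixed matrix $B$ with $D_1$ rows,

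$$\mathbb E\|FB\|^2+\mathbb E\|F^\top B\|^2\lesssim\frac{D_1\|B\|^2}N,\qquad\mathbb E\|CG\|^2\lesssim\frac{D_2\|C\|^2}N,\qquad\mathbb E\|G\|^2\lesssim\frac DN.$$

Now $W=C\Delta+CG+F\Delta+FG$, and

$$\langle\Delta,W\rangle-a=\langle C\Delta,G\rangle+\langle\Delta\Delta^\top,F\rangle+\langle F^\top\Delta,G\rangle.$$

Therefore

$$\operatorname{Var}\langle\Delta,W\rangle\lesssim\frac{\|C\Delta\|^2+\|\Delta\Delta^\top\|^2}N+\frac{D_1\delta_\ell^2}{N^2},$$

$$\mathbb E\|W\|^2\lesssim\|C\Delta\|^2+\frac{D_2\|C\|^2+D_1\delta_\ell^2}N+\frac{D_1^2D_2}{N^2}.$$

We have $\|C\|\le\operatorname{tr}C\lesssim D_1^{-2s}$ and $D_1\delta_\ell^2\lesssim D_1D^{-2s}\le D_2D_1^{-4s}$. Substituting these bounds and (10) into (7), with $v\lesssim1$, gives

$$a^2\lesssim z\left(\frac{D_1^{-2s}a}N+\frac{D_2D_1^{-4s}}{N^2}+\frac{D_1^2D_2}{N^3}\right).$$

Solving for $a$ shows that $D_1^{2s}a$ is $\lesssim$ the bracket in (9). Combine this with (11). $\square$

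Near the detection boundary, the gain in (9) is large when $D_1$ is far from both $1$ and $\sqrt D$. We measure the best available gain by

$$g(\ell)=\max_{A\subset\{1,\dots,n\}}\min\Big\{|\ell_A|,\ \lfloor|\ell|/2\rfloor-|\ell_A|\Big\}.$$

Note that $0\le g(\ell)\le|\ell|/4$. The number of blocks of order $n$ with $|\ell|=m$ grows like $m^{n-1}$, but the number with a small gain stays bounded.

**Lemma 4** (Few blocks have a small gain). *For each $c>0$ there is $K_c$, depending only on $c$, such that for all $n\ge1$ and $m\ge0$,*

$$\sum_{\ell\text{ of order }n,\ |\ell|=m}e^{-cg(\ell)}\le K_c^n.$$

*Proof.* Assume $n\ge2$. Put $q=\lfloor m/2\rfloor$ and $g=g(\ell)$, and order the entries as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$. No subset sum lies strictly between $g$ and $q-g$. Since $\ell_{(2)}\le q$, that entry has at most $2g+2$ possible values.

We claim that $\sum_{i\ge3}\ell_{(i)}\le6g+3$. This is clear if $m\le6g+3$ or $n=2$. Otherwise $q\ge3g+2$, so $3(q-g)\ge2q+2>m$. Hence $\ell_{(3)}<q-g$, which forces $\ell_{(3)}\le g$. Add $\ell_{(3)},\ell_{(4)},\dots$ one at a time. The first partial sum exceeding $g$ would be at most $2g<q-g$, which is impossible. This proves the claim.

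For $t>0$, the number of $(n-2)$-tuples of nonnegative integers with sum at most $6g+3$ is at most $e^{t(6g+3)}(1-e^{-t})^{-n}$. There are at most $n^2$ positions for the two largest entries, and $m$ determines the largest entry from the others. So at most $n^2(2g+2)e^{t(6g+3)}(1-e^{-t})^{-n}$ blocks have gain $g$. Take $t=c/12$ and sum over $g$. $\square$

We treat known and unknown smoothness together. Put $L=1$ in the first case and $L=\log\log N$ in the second. Let $J$ be the largest integer with $2^{(2s+1/2)J}\le N/\sqrt L$, and define

$$h(\ell)=\big||\ell|-J\big|+g(\ell).$$

Summing Lemma 4 over $m$ and enlarging $K_c$ gives, uniformly in $J$,

$$\sum_{\ell\text{ of order }n}e^{-ch(\ell)}\le K_c^n. \tag{12}$$

The *test tuned to $s$* takes $L=1$ and

$$z_\ell=\log(1/\alpha)+n\log(4K_1)+h(\ell),$$

where $K_1\ge1$ is the constant in (12) for $c=1$. It has level $\alpha$ by Theorem 1.

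**Theorem 2** (Cox processes are testable at the Poisson rate). *Let $s>0$ and $P,Q\in\mathcal C_s$.*

1. *The test tuned to $s$ has power at least $1-\beta$ whenever $d_1(P,Q)>K\varepsilon_N$.*
2. *The parameter free test has power at least $1-\beta$ whenever $d_1(P,Q)>K\bar\varepsilon_N$.*

*Proof.* Put $\varepsilon=2^{-sJ}$, which has the order of $\varepsilon_N$ or $\bar\varepsilon_N$, respectively. Suppose that the power is below $1-\beta$. Then each statistic used by the test exceeds its threshold with probability below $1-\beta$. We show that $d_1(P,Q)\le K\varepsilon$.

Since $d_1\le2$, we may take $N$ so large that $\sqrt L\le2^{J/4}$. The definition of $J$ then gives

$$J\le2M,\qquad\frac{\sqrt L\,2^{J/2}}N\le\varepsilon^2,\qquad\frac LN\le\varepsilon^22^{-J/4}. \tag{13}$$

Fix a block of order $n\le M$. Write $m=|\ell|$, $k=|m-J|$, $g=g(\ell)$ and $y=\max(1,z_\ell/L)$. For both tests, $y\le Kn(1+h(\ell))$. We prove two bounds on $\delta_\ell$, one decaying in $k$ and the other in $g$.

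If $m>J$, then (3) gives $\delta_\ell^2\le K^n(n!)^{2\gamma}\varepsilon^22^{-2sk}$. If $m\le J$, the block is used, and (5), (8) and (13) give $\delta_\ell^2\le K^n(n!)^{1+\gamma}y\varepsilon^22^{-k/4}$. With $\kappa=\min(2s,1/4)$, in both cases

$$\delta_\ell^2\le K^n(n!)^{1+\gamma}\,y\,\varepsilon^22^{-\kappa k}. \tag{14}$$

The second bound is

$$\delta_\ell^2\le K^n(n!)^K\,y\,\varepsilon^22^{Kk-g/6}. \tag{15}$$

By (3), we always have $\delta_\ell^2\lesssim\varepsilon^22^{2sk}$. This proves (15) if $g=0$. It also proves it if $m>2J$, since then $g\le m\le2k$.

In the remaining case the block is used. Choose $A$ attaining $g$, so that $2^g\le D_1\le2^{m/2-g}$ and Lemma 3 applies. Using (13), $g\le(J+k)/4$ and $N\ge2^{(2s+1/2)J}$, we find

$$D^{-4s}\le\varepsilon^42^{4sk},\qquad\frac{z_\ell}N\le y\varepsilon^22^{k/4-g},\qquad\frac{\sqrt{z_\ell D}}N\le y\varepsilon^22^{k/2},$$

$$D_1^{-1/2}\le2^{-g/2},\qquad\frac{D_1^{2s+1/2}}{\sqrt N}\le2^{(2s+1/2)(k/2-g)}.$$

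Hence (9) gives $\delta_\ell^6\lesssim y\varepsilon^62^{Kk-g/2}$, and (15) follows.

Take the geometric mean of (14) and (15) with weights $1-\theta$ and $\theta$. Because $\gamma<1$, we can fix $\theta>0$ so small that

$$(1-\theta)(1+\gamma)+\theta K<2\qquad\text{and}\qquad\theta K<(1-\theta)\kappa.$$

After absorbing $y$, the result is

$$\delta_\ell^2\le K^n(n!)^{2-2c}\varepsilon^2e^{-ch(\ell)}.$$

Orthogonality of the blocks and (12) now give $\|\Delta_n\|\le K^n(n!)^{1-c}\varepsilon$ for $n\le M$. For $n>M$ we use (3). By (4),

$$d_1(P,Q)\le\varepsilon\sum_{n\ge1}\frac{K^n}{(n!)^c}+2^{-M}\sum_{n>M}\frac{(2K)^n}{(n!)^{1-\gamma}}\le K\varepsilon+\frac KN\le K\varepsilon.\qquad\square$$

Without the Cox structure, the same test retains the exponent.

**Theorem 3** (General smooth correlations). *Let $P$ and $Q$ satisfy (3), and let $t>0$. The parameter free test has power at least $1-\beta$ whenever $d_1(P,Q)>KN^t\varepsilon_N$, where $K$ also depends on $t$.*

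*Proof.* Suppose that the power is smaller. The proof of (14) used only (3), and here $y\le Kn$. With $\tau=\min(\kappa,t/2)$ we have $2^{-\kappa k}\le2^{\tau(J-m)}$. Summing over blocks gives, for $n\le M$,

$$\|\Delta_n\|^2\le K^n(n!)^{1+\gamma}\varepsilon^22^{\tau J}(1-2^{-\tau})^{-n}.$$

Since $2^{J/2}\le N$, (4) yields $d_1\le KN^\tau\bar\varepsilon_N\le KN^t\varepsilon_N$ as before. $\square$

## 5 Lower bounds

Throughout this section $N$ is sufficiently large, and $a>0$ denotes a sufficiently small constant. All examples are built from the same random functions.

Take a Daubechies wavelet $\psi$ with $\lfloor s\rfloor+1$ continuous derivatives and support in $[0,2^p]$, for an integer $p$. With independent fair signs $\sigma_{ji}$, put

$$u_j(t)=2^{p/2}\sum_{0\le i<2^j}\sigma_{ji}\,\psi(2^{j+p}t-2^pi),\qquad j\ge0.$$

These signs select the alternative and stay fixed across trials. The $u_j$ are orthonormal, uniformly bounded and have mean zero. We need three further properties.

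(i) We have $\|\sum_jb_j2^{-sj}u_j\|_{(s)}\le K\max|b_j|$. This follows by summing the bound $|\nabla_h^ru_j|\le K\min\{1,(2^jh)^r\}$, with $r=\lfloor s\rfloor+1$.

(ii) A linear combination $f$ of the tensors $u_{j_1}\otimes\dots\otimes u_{j_n}$ satisfies $\|f\|_1\ge c^n\|f\|$. Indeed, the $L_4$ norm of a wavelet series is equivalent to that of its square function [15], so $\|\sum b_ju_j\|_4\le K(\sum b_j^2)^{1/2}$. Applying this in each variable, with Minkowski's inequality, gives $\|f\|_4\le K^n\|f\|$. Now use $\|f\|^3\le\|f\|_1\|f\|_4^2$.

(iii) For an independent copy $(u_j')$, we have $\langle u_i,u_j'\rangle=0$ when $i\ne j$. The overlaps $X_j=\langle u_j,u_j'\rangle$ are independent averages of $2^j$ fair signs. Consequently

$$\mathbb Ee^{tX_j}\le e^{t^22^{-j}/2}\quad(t\in\mathbb R),\qquad\mathbb Ee^{tX_j^2/2}\le(1-t2^{-j})^{-1/2}\quad(0\le t<2^j).$$

Let $\pi$ be the Poisson process of unit rate. If $u\ge-1$ has mean zero, the Poisson process of rate $1+u$ has density $e_u=\prod_i(1+u(t_i))$ with respect to $\pi$. Moreover, $\mathbb E_\pi e_ue_{u'}=\exp\langle u,u'\rangle$.

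We use the standard second moment argument. If the likelihood ratio of a mixture of alternatives has second moment below $1+(1-\alpha-\beta)^2$ under the null, then every level $\alpha$ test has power below $1-\beta$ against one of them. We say that the test *misses* that alternative.

### 5.1 Poisson processes and processes with equal rates

The Poisson statements below are $d_1$ versions of known bounds [2, 3, 16]. We include the short proofs.

**Theorem 4** (Both rates in Theorem 2 are optimal).

1. *Every level $\alpha$ test misses a pair of Poisson processes in $\mathcal C_s$ with $d_1\ge c\varepsilon_N$. It also misses a pair in $\mathcal C_s$ with identical rate functions and $d_1\ge c\varepsilon_N$.*
2. *Let $0<s_1<s_2$. Every level $\alpha$ test misses, for some $s\in[s_1,s_2]$, a pair of Poisson processes in $\mathcal C_s$ with $d_1\ge c\bar\varepsilon_N$. Here $c$ depends on $s_1,s_2,\alpha,\beta$.*

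*Proof.* Take $P=\pi$ and let $Q$ have density $e_u$, where $u=a2^{-sj}u_j$ and $j$ is least with $2^{(4s+1)j}\ge N^2/L$. Restricting to $\Omega_1$ gives $d_1\ge ca2^{-sj}$. The second moment is

$$\mathbb E\exp(3Na^22^{-2sj}X_j)\le\exp(9a^4L/2).$$

Taking $L=1$ proves the first claim.

For part 2, take $L=\log\log N$ and a wavelet suitable for $s_2$. The bound $\|2^{-sj}u_j\|_{(s)}\le K$ is uniform over $[s_1,s_2]$. As $s$ varies, $j$ takes at least $c\log N$ values. Choose one $s$ for each value and mix uniformly. Different levels are orthogonal, so the second moment is at most $1+(\log N)^{9a^4/2}/(c\log N)$, which tends to $1$.

For identical rates, let $Q$ have density $(e_u+e_{-u})/2$, now with $j$ least such that $2^{(4s+1)j}\ge N$. On $\Omega_2$ this density is $1+u\otimes u$, so $d_1\ge ca^22^{-2sj}\ge c\varepsilon_N$. Since $\cosh x\le e^{x^2/2}$, the second moment is

$$\mathbb E\cosh^{3N}(a^22^{-2sj}X_j)\le(1-3a^4)^{-1/2}.\qquad\square$$

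### 5.2 Precisely timed spike trains

In the precisely timed model of [1], spike $i$ occurs with probability $p_i$ at a time drawn from a density $f_i$, independently of the other spikes. Allow the pairs $(p_i,f_i)$ to vary randomly across trials. Then $\rho_n$ is the expected sum of $\bigotimes_kp_{i_k}f_{i_k}$ over distinct indices. If $\sum_ip_i\|f_i\|_{(s)}$ is bounded, (3) holds for a suitable $R$, and Theorem 3 applies. The conclusion of Theorem 2, however, fails already with two spikes.

**Theorem 5** (A logarithmic price without the Cox structure). *Consider processes that draw two densities with $\|f_i\|_{(s)}\le2$ on each trial and then emit one spike from each, independently. Every level $\alpha$ test misses a pair of such processes with identical rate functions and*

$$d_1(P,Q)\ge c\,\varepsilon_N(\log N)^{(2s+1)/(8s+2)}.$$

*Proof.* Let $J$ be least with $2^{(4s+1)J}\ge N^2\log N$. Under $P$, both densities are uniform. Under $Q$, draw new fair signs $\zeta_j$ on each trial and take

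$$f_1=1+a\sum_{j<J/2}\zeta_j2^{-sj}u_j,\qquad f_2=1+a\sum_{j<J/2}\zeta_j2^{-s(J-j)}u_{J-j}.$$

These densities are admissible by (i), and both processes have rate $2$. Averaging over $\zeta$ gives

$$\frac{\mathrm dQ}{\mathrm dP}=1+\frac{a^22^{-sJ}}2\sum_{j<J/2}(u_j\otimes u_{J-j}+u_{J-j}\otimes u_j).$$

By (ii), $d_1\ge ca^2\sqrt J\,2^{-sJ}$, which is the stated order. Put $t=\tfrac32Na^42^{-2sJ}$. Using $1+x\le e^x$ and both bounds in (iii), the second moment is at most

$$\prod_{j<J/2}\mathbb Ee^{tX_jX_{J-j}}\le(1-t^22^{-J})^{-J/2}\le e^{Ka^8}.\qquad\square$$

### 5.3 Kernels chosen in advance

Kernel divergences were suggested in [1] as a way to avoid stratification. Given a kernel $k$ on $\Omega$, the unbiased statistic of [5] is

$$T_k=\frac{\sum_{b\ne b'}\big[k(x_b,x_{b'})+k(y_b,y_{b'})\big]}{3N(3N-1)}-\frac{2\sum_{b,b'}k(x_b,y_{b'})}{(3N)^2}.$$

Its usual power guarantee requires its mean to dominate its standard deviation. The next theorem shows that this requirement fails well above the minimax separation. It concerns the signal-to-noise ratio only, and is not a power bound for every possible calibration of $T_k$.

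**Theorem 6** (Signal-to-noise ratio of a fixed kernel). *Fix $s,q>0$. For $N$ large enough, the following holds for every bounded measurable positive semidefinite kernel $k$, which may depend on $N$ and $s$ but not on the data. There are $P,Q\in\mathcal C_s$ with*

$$d_1(P,Q)\ge\varepsilon_N(\log N)^q\qquad\text{and}\qquad0\le\mathbb ET_k\le\frac K{\log N}\sqrt{\operatorname{Var}T_k},$$

*where $K$ depends only on $s$ and $q$.*

*Proof.* Fix an integer $n$ with $n/(8s+2)-1/2>q$, and let constants depend on it. Let $J$ be the least multiple of $n$ with $2^{(2s+1/2)J}\ge N(\log N)^n$. Let $\mathcal J$ be the set of integers $j$ with $|j-J/n|\le J/(4n^2)$. Then

$$(n-1)\max\mathcal J<J,\qquad(n+1)\min\mathcal J\ge J+\frac J{2n}. \tag{16}$$

Put $w_\phi=a\sum_{j\in\mathcal J}2^{-sj}\cos(j\phi)u_j$, and let $P$ and $Q$ have the densities

$$\frac12+\frac12\int_0^{2\pi}(1\pm\cos J\phi)\,e_{w_\phi}\frac{\mathrm d\phi}{2\pi}$$

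with respect to the unit rate process. Both belong to $\mathcal C_s$. Let $\nu$ be the difference of these densities.

For $\mathbf j\in\mathcal J^r$, let $b_{\mathbf j}$ be the average over $\phi$ of $\cos(J\phi)\prod_i\cos(j_i\phi)$. By (16), $b_{\mathbf j}=0$ for $r<n$, and $b_{\mathbf j}=2^{-n}\mathbf 1\{|\mathbf j|=J\}$ for $r=n$. Hence on $\Omega_n$,

$$\nu=(a/2)^n2^{-sJ}\sum_{\mathbf j\in\mathcal J^n,\ |\mathbf j|=J}u_{j_1}\otimes\dots\otimes u_{j_n}.$$

The sum has at least $cJ^{n-1}$ terms. By (ii),

$$d_1\ge cJ^{(n-1)/2}2^{-sJ}\ge c\,\varepsilon_N(\log N)^{n/(8s+2)-1/2},$$

which proves the separation for every choice of signs.

For an independent copy $\nu'$, expanding $\exp\langle w_\phi,w'_{\phi'}\rangle$ gives

$$\langle\nu,\nu'\rangle_{L_2(\pi)}=\sum_{r\ge n}\frac{a^{2r}}{r!}\sum_{\mathbf j\in\mathcal J^r}b_{\mathbf j}^2\,2^{-2s|\mathbf j|}\prod_iX_{j_i}.$$

By the inequalities of Hölder and Khintchine, the last product has $L_2$ norm at most $(2r)^{r/2}2^{-|\mathbf j|/2}$. The terms with $r=n$ thus have total $L_2$ norm at most $KJ^{n-1}2^{-(2s+1/2)J}$. Those with $r>n$ contribute at most $K(J2^{-(2s+1/2)\min\mathcal J})^{n+1}$, which is smaller by (16). Therefore

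$$\|\mathbb E_\sigma\,\nu\otimes\nu\|=\big(\mathbb E\langle\nu,\nu'\rangle^2\big)^{1/2}\le\frac K{N\log N}.$$

Let $k_\pi$ and $k_P$ denote $k$ centered in both variables under $\pi$ and $P$. Since $\nu$ has mean zero, $\mathbb ET_k=\langle k_\pi,\nu\otimes\nu\rangle\ge0$. For some choice of signs, this is at most $K\|k_\pi\|/(N\log N)$.

On the other hand, keeping only the second order Hoeffding component in the $x$ sample gives

$$\operatorname{Var}T_k\ge\frac{2\|k_P\|^2_{L_2(P\otimes P)}}{9N^2}\ge\frac{\|k_P\|^2_{L_2(\pi\otimes\pi)}}{18N^2}\ge\frac{\|k_\pi\|^2}{18N^2}.$$

Here we used $P\ge\pi/2$, and the fact that $k_\pi$ is an orthogonal projection of $k_P$ in $L_2(\pi\otimes\pi)$. Combining the two estimates completes the proof. $\square$

## 6 Conclusion

Under the smoothness and moment condition (1), arbitrary trial-to-trial variability of the intensity does not change the order of the smallest detectable difference between two processes. The conclusion uses the positivity of Cox correlations. Theorem 5 shows that smooth correlations alone do not suffice.

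The test runs in polynomial time. It uses at most $2^{5M+1}$ blocks, at most $2^M$ subsets per block, and matrices with at most $2^{8M}$ entries. Each entry is a sum of products over distinct spikes. It can be computed by passing through the train once and recording which of the at most $2M$ factors have been assigned. The total cost is $N^{O(1)}$ arithmetic operations per trial and per spike. We have not optimized the exponent or the constants, which may grow very rapidly with $R$, and we make no claim about performance at experimental sample sizes.

Several ingredients have earlier counterparts. The blocks are those of hyperbolic cross approximation [17], where logarithmic losses are typical. Results on Kolmogorov widths show that holomorphic maps preserve the exponent of linear approximation up to an arbitrarily small loss, while the endpoint can fail [18, 19]. Theorem 3 is a statement of that kind, whereas Theorem 2 reaches the endpoint through a nonlinear statistic. Estimated covariance operators also appear in spectrally regularized kernel tests [20], which apply a regularized *inverse* to equalize the noise. Here the correlation is applied directly, because it locates the signal.

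Our results do not cover log-Gaussian intensities, which violate (1) unless they are deterministic. Exact rates for history dependent models with random parameters, and the best dependence on the mean spike count, are also left open.
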